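\documentclass[11pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Lower bounds for linear dimension reduction]
{Lower bounds for data-dependent linear dimension reduction
of optimal unions of subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To fit a union of $l$ subspaces of dimension $k$ to normalized data, one can multiply the data by a matrix with $r$ rows, partition the images optimally, and fit one subspace to each part of the original data. We ask how small $r$ can be when the matrix may depend on the data in any way. For $l\ge2$, exact recovery of an optimal model takes $r=lk$ in the worst case, however small the noise, although $r=k+1$ is enough without noise. For an additive error $\eta$ the answer has order $(k+\log l)/\eta^2$, provided that $\eta\le c$ and $l\ge(k/\eta)^C$, where $c,C$ are absolute constants. Below this order there is a data set on which every matrix fails. Above it, a Gaussian matrix succeeds on any given data set with probability at least $9/10$.
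\end{abstract}

\maketitle

\section{Introduction}

Let $f_1,\dots,f_m$ be points in $\R^N$. A union of $l$ subspaces of dimension at most $k$ that fits them best in the least squares sense always exists \cite{ACM}, but it is expensive to find when $N$ is large. Aldroubi, Anastasio, Cabrelli and Molter \cite{AACM} proposed to solve the problem for the points $Af_1,\dots,Af_m\in\R^r$ and to carry only the resulting partition back to $\R^N$. They call the matrix $A$ \emph{$\eta$-admissible} if the model fitted to that partition is within $\eta$ of the optimal error. For data lying exactly on $l$ subspaces, they show that almost every matrix with $k+1$ rows recovers an optimal model. For normalized noisy data of rank $d$, they show that a random matrix with $O(l(d-k)\eta^{-2}\log m)$ rows is likely to be $\eta$-admissible.

There are two ways in which one could hope to do better. One could sharpen the analysis of random matrices, or one could adapt the matrix to the data, as principal component analysis and feature selection do. The second leaves a great deal of freedom. An admissible matrix need not preserve any distance, the cost of any partition, or even the optimal error. It may be badly conditioned, and it may be designed by someone who already knows the solution. For this reason the lower bounds for the Johnson--Lindenstrauss lemma \cite{Al,LN} do not apply to it.

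This article gives lower bounds that hold for all matrices. For exact recovery and $l\ge2$, the number of rows needed is $lk$ as soon as any noise is allowed. For recovery within a small $\eta$, and $l$ at least a fixed power of $k/\eta$, we construct a data set that has no $\eta$-admissible matrix with fewer than $c(k+\log l)/\eta^2$ rows. We also show that Gaussian matrices attain this order. In that range, therefore, knowledge of the data saves at most a constant factor.

\section{Preliminaries}

We identify a data set with the matrix $F\in\R^{N\times m}$ whose columns are its points, and write $F_I$ for the columns indexed by $I$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The data are \emph{normalized} if $\|F\|_F=1$. All projections are orthogonal.

We use the terminology of \cite{AACM}. A \emph{bundle} is a family $B=\{V_1,\dots,V_l\}$ of subspaces of dimension at most $k$, and
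\[
e(F,B)=\sum_{x=1}^m\min_i d^2(f_x,V_i),\qquad e_0(F)=\min_B e(F,B).
\]
The data are \emph{$(l,k,\rho)$-sparse} if $e_0(F)\le\rho$.

Let $E_k(X)$ be the sum of the squared singular values of $X$ after the $k$ largest. It is the minimum of $\|QX\|_F^2$, and also of $\|XQ\|_F^2$, over projections $Q$ whose kernel has dimension at most $k$. Hence it is a nondecreasing, homogeneous, concave and superadditive function of $XX^T$, and also of $X^TX$.

For a partition $\bS=\{S_1,\dots,S_l\}$ of the indices, with empty parts allowed, put
\[
\cost(F,\bS)=\sum_iE_k(F_{S_i}).
\]
The least cost is $e_0(F)$, and the partitions attaining it are \emph{optimal}. The partition $\bS$ \emph{generates} $B$ if each $V_i$ is a best fitting subspace for $F_{S_i}$. In that case $e(F,B)\le\cost(F,\bS)$.

\begin{definition}
Let $\eta\ge0$. A matrix $A$ is \emph{$\eta$-admissible} for $F$ if
\[
e(F,B)\le e_0(F)+\eta\|F\|_F^2
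\]
whenever $\bS$ is optimal for $AF$ and $B$ is generated by $\bS$ and $F$. We denote by $r(l,k,\eta)$ the least $r$ such that every data set, of any size and dimension, has an $\eta$-admissible matrix with $r$ rows.
\end{definition}

For normalized data this is the notion of \cite{AACM} with $\rho=e_0(F)$.

Call a partition \emph{full} if all its parts have at least $k$ elements. Moving a point to a part with fewer than $k$ elements never raises the cost, so a full optimal partition exists when $m\ge lk$. A projection $R$ of $\R^m$ is \emph{adapted} to a full partition $\bS$ if $R=\bigoplus_iR_i$, where $R_i$ is a projection of $\R^{S_i}$ of rank $|S_i|-k$. Then
\begin{equation}\label{adapted}
\cost(F,\bS)=\min\{\|FR\|_F^2: R\text{ adapted to }\bS\}.
\end{equation}

\section{Main results}

\subsection{Exact recovery: the case $\eta=0$}

The first result shows that the exact recovery theorem of \cite{AACM} has no low dimensional counterpart for noisy data, even if a single good matrix is all that is asked for.

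\begin{theorem}\label{exact}
Let $l\ge2$ and $k\ge1$. Then $r(l,k,0)=lk$. Moreover, for every $\rho>0$ there are a normalized $(l,k,\rho)$-sparse data set in $\R^{lk}$ and an $\eta>0$ for which no matrix of rank less than $lk$ is $\eta$-admissible.
\end{theorem}

\begin{proof}
Let $B_0$ be an optimal bundle for $F$, let $A$ be the projection onto the sum of its subspaces, and put $w=\|F-AF\|_F^2$. A projection increases no singular value, so $\cost(F,\bS)\le\cost(AF,\bS)+w$ for all $\bS$. Also $e(AF,B_0)=e_0(F)-w$. Hence every optimal partition for $AF$ is optimal for $F$, and $r(l,k,0)\le lk$.

For the lower bound, split $\R^{lk}$ into orthogonal $k$-dimensional subspaces $U_1,\dots,U_l$ with projections $P_i$, and consider the open cones
\[
\Omega_i=\{x:|P_ix|>|P_jx|\text{ for all }j\ne i\}.
\]
Say that quadratic forms $q_1,\dots,q_l$ \emph{sort} a set $X\subseteq\bigcup_i\Omega_i$ if $q_i<q_j$ on $X\cap\Omega_i$ for all $j\ne i$.

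We claim that, for some $\varepsilon>0$, forms with a common nonzero kernel vector cannot sort an $\varepsilon$-net of the unit sphere. Otherwise let $\varepsilon\to0$, normalize the differences $q_j-q_i$, and pass to a subsequence. We obtain a unit vector $u$ and nonzero forms $q_{ij}$, invariant under translation along $u$, with $q_{ij}\ge0$ on $\Omega_i$ and $q_{ij}\le0$ on $\Omega_j$. Choose $i$ with $P_iu\neq0$, any $j\ne i$, and unit vectors $v\in U_i$, $v'\in U_j$ with $\langle v,u\rangle>\langle v',u\rangle$. For a small $s>0$ and all $x$ near $v+v'$ we have $x+su\in\Omega_i$ and $x-su\in\Omega_j$. Thus $q_{ij}$ vanishes on an open set. This contradiction proves the claim.

Let $F_0$ contain, for each $i$, an orthonormal basis of $U_i$ and the sum of that basis. A bundle containing $F_0$ spans $\R^{lk}$, so its subspaces are independent, and each minimal dependent family in $F_0$ lies in one of them. Hence $\{U_1,\dots,U_l\}$ is the only such bundle.

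Fix a finite $\varepsilon/2$-net $X\subseteq\bigcup_i\Omega_i$ of the sphere. Take $s>0$ small, and let $F$ range over a small neighborhood of $F_0\cup sX$. Then $e_0(F)\le\rho\|F\|_F^2$, and the directions of the points form an $\varepsilon$-net. By compactness every optimal bundle is close to $\{U_1,\dots,U_l\}$. So, up to labels, the only optimal partition is the partition $\bS^0$ given by the cones. Each $F_{S_i^0}$ has a gap after its $k$th singular value. The optimal bundle $\{V_i^0\}$ is therefore unique, and $V_i^0$ depends only on $F_{S_i^0}$.

Suppose that another partition $\bS$ generates this bundle, and take $x\in S_i\setminus S_i^0$. The projection $P$ onto $V_i^0$ commutes with $F_{S_i}F_{S_i}^T$. This determines the matrix $(I-P)f_xf_x^TP$ from the other points, and so confines $f_x$ to a null set. We can thus choose $F$ so that only $\bS^0$ generates the optimal bundle. The bundles generated by the other partitions form a compact set, so their errors exceed $e_0(F)+\eta\|F\|_F^2$ for some $\eta>0$.

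If $A$ is $\eta$-admissible, then $\bS^0$ is the only optimal partition for $AF$. Let $\{W_i\}$ be generated by $\bS^0$ and $AF$. The forms $q_i(x)=d^2(Ax,W_i)$ sort the data, since otherwise one point could be moved without raising the cost. By the claim, $A$ is injective. It remains to normalize $F$.
\end{proof}

\subsection{Approximate recovery: the case $\eta>0$}

The next theorem is our main result. Its proof, and that of the matching upper bound, are in Section~\ref{proofs}.

\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ with the following property. If $k\ge1$, $0<\eta\le c$ and $l\ge(k/\eta)^C$, then there is a data set with at most $2lk$ points for which no matrix $A$ with
\[
\rank A\le c\,\frac{k+\log l}{\eta^2}
\]
is $\eta$-admissible.
\end{theorem}

Since $r(l,k,\eta)\le lk$, such a bound can only hold when $l$ is at least some power of $1/\eta$.

\begin{theorem}\label{upper}
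There is an absolute constant $C$ with the following property. Let $l,k\ge1$, $0<\eta<1$ and $r\ge C(k+\log l)/\eta^2$. For every data set $F$, a matrix with $r$ rows and independent $\mathcal N(0,1/r)$ entries is $\eta$-admissible for $F$ with probability at least $9/10$.
\end{theorem}

\begin{corollary}
Under the hypotheses of Theorem~\ref{lower}, $r(l,k,\eta)$ lies between two positive absolute multiples of $(k+\log l)/\eta^2$.
\end{corollary}

The example behind Theorem~\ref{lower} has two kinds of points. Some come in blocks of slightly more than $k$ points, and each block has a gap after its $k$th singular value. The others are nearly orthonormal. Some subspaces must serve more than $k$ points, and in the original space it is cheaper, by a relative amount of order $\eta$, to let these be the blocks.

A linear map of rank $r$ reverses this preference. It separates the nearly equal singular values of a group of points of the second kind. If the group is well chosen, its cost falls by a relative amount of order at least $\sqrt{(k+\log l)/r}$. The gap denies the blocks a comparable gain. Finally, the points are so numerous compared with the ambient dimension that no matrix can be tuned to more than a few of them.

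\section{Proofs}\label{proofs}

\subsection{Background and supporting results}

A \emph{standard} vector or matrix has independent $\mathcal N(0,1)$ entries. We use the following facts; see \cite[Theorem II.13]{DS} for (G2) and \cite{Ve} for the others.

\begin{itemize}
\item[(G1)] An $L$-Lipschitz function of a standard vector deviates from its mean by more than $v$ with probability at most $2e^{-cv^2/L^2}$.
\item[(G2)] If $h\ge h'$, the singular values of a standard $h\times h'$ matrix are within $\sqrt{h'}+v$ of $\sqrt h$ with probability at least $1-2e^{-v^2/2}$. The smallest has mean at least $\sqrt h-\sqrt{h'}$.
\item[(G3)] (Hanson--Wright) If $\xi$ is standard, then $|\xi^TY\xi-\tr Y|\le C(\sqrt v\|Y\|_F+v\|Y\|)$ with probability at least $1-2e^{-v}$.
\item[(G4)] (Sudakov--Fernique) If the increments of one centered Gaussian process are bounded in $L^2$ by those of another, then so is its expected supremum.
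\end{itemize}
The unit ball of a $d$-dimensional normed space has a $1/2$-net with at most $5^d$ points. The norm of a $j$-linear form is at most $2^j$ times its largest absolute value on a product of such nets.

We also need a uniform law of large numbers.

\begin{lemma}\label{VC}
Let $d\ge2$, let $\xi_1,\dots,\xi_q$ be independent copies of a random vector $\xi$, and let $0\le\psi(\omega,\xi)\le\Psi(\xi)$, where $\omega$ is a real vector of parameters. Suppose that the relation $\psi(\omega,\xi)<s$ is given by an existential formula over the reals with at most $d$ variables in all, degree at most $d$, and length at most $e^d$. Then
\[
\E\sup_\omega\Big|\frac1q\sum_{j=1}^q\psi(\omega,\xi_j)-\E\psi(\omega,\xi)\Big|\le d^C\sqrt{\E\Psi^2/q}.
\]
\end{lemma}

\begin{proof}
By the bound of Goldberg and Jerrum for first order formulas \cite[Section 2]{GJ}, the subgraphs of the functions $\psi(\omega,\cdot)$ have VC dimension at most $d^C$. Now apply \cite[Theorems 2.6.7 and 2.14.1]{VW}.
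\end{proof}

\subsection{The data set}

We fix positive absolute constants $\alpha,\beta,\theta,1/H,\delta$ in this order, each sufficiently small in terms of the earlier ones, with $H$ an integer. Until the end of the proof of Theorem~\ref{lower}, the letters $c,C$ denote constants that may depend on $\alpha,\beta$, but not on $\theta,H,\delta$. We assume that $\eta$ is small in terms of $\delta$ and that $l\ge(k/\eta)^{10/\alpha}$. In particular, $l$ is as large as we wish. Put
\[
K=\max\{k,\lceil\log l\rceil\},\quad J=HK,\quad N=g=\lceil l^\alpha\rceil,\quad\gamma=\eta/\delta^3\le\delta.
\]
Then $J\le N$. Let $b$ be the largest power of $2$ not exceeding $\max\{1,\beta k\}$, and put
\[
n=k+b,\quad t=\lfloor\delta k\rfloor,\quad n'=n-t,\quad p=\lfloor l/10\rfloor,\quad m=lk+pb.
\]
Note that $b\ge\beta k/2$, $t\le b/4$, $m\le2lk$ and $pb\ge cm$.

Divide $n$ indices into $2b$ classes whose sizes differ by at most one. Label the classes by the vectors of two orthonormal bases of $\R^b$, the coordinate basis and a Hadamard basis. This splits the indices into two \emph{sides}, each of size at least $n/4$. If the class of $x$ has size $n_x$ and label $v_x$, let $z_x=v_x/\sqrt{2n_x}$. Since $\sum_xz_xz_x^T=I$, the Gram matrix $Z_0$ of these vectors is a projection of rank $b$. Since $n_x\le n/b$,
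\begin{equation}\label{entries}
(Z_0)_{xy}^2\ge b/(4n^2)\quad\text{if $x$ and $y$ are on opposite sides.}
\end{equation}

Mark $p$ disjoint \emph{blocks} of $n$ indices in $\{1,\dots,m\}$, and call the other $(l-p)k$ indices \emph{free}. Let $Z$ and $P$ be the projections of $\R^m$ that act as $Z_0$ and $I-Z_0$, respectively, on every block, and vanish on the free coordinates. The data are
\[
F=\Gamma D,\qquad D=(I+3P-\gamma Z)^{1/2},
\]
where $\Gamma$ is a standard $N\times m$ matrix.

Let $p'=\lceil pb/(b-t)\rceil\le2p$. Among the free indices mark $\lceil p'/g\rceil$ disjoint \emph{pools} of $gn'$ indices each. Let $A$ be an $N\times N$ matrix, and let $\Pi$ be a projection of $\R^N$ of rank $k'=\lfloor k/4\rfloor+1$. We define three statistics.
\begin{itemize}
\item For a pool, $\psi_1(A)$ is the minimum of $\frac1g\sum_iE_k(AG_i)$ over all divisions of its columns into groups $G_1,\dots,G_g$ of size $n'$.
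\item For a block, $\psi_2(A)$ is the smaller of $\delta^{-1/2}kE_k(A)$ and $\min_IE_k(AF_I)$, where $I$ ranges over the subsets of the block of size $n'$.
\item For a block, $\psi_3(\Pi)$ is the indicator of the event
\begin{equation}\label{blockevent}
|\Pi Fy|^2+C_1k|Py|^2\ge c_1k|y|^2\quad\text{for all $y$ supported in the block.}
\end{equation}
\end{itemize}
We can choose $c_1,C_1$ so that $\E\psi_3\ge3/4$. Indeed, with probability at least $3/4$ a standard $k'\times n$ matrix has norm at most $C\sqrt k$ and is bounded below by $c\sqrt k$ on the range of $Z_0$. The lower bound concerns a single $\chi^2$ variable if $b=1$, and follows from (G2) if $b\ge2$. The triangle inequality then gives \eqref{blockevent}.

Write $\bar\psi_i$ for the average of $\psi_i$ over all pools or all blocks.

\begin{lemma}\label{uniform}
With probability at least $9/10$, for all $A$ and $\Pi$ as above,
\[
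|\bar\psi_i(A)-\E\psi_i(A)|\le l^{-1/4}E_k(A)\quad(i=1,2),\qquad\bar\psi_3(\Pi)\ge1/2.
\]
\end{lemma}

\begin{proof}
We have $E_k(AX)\le E_k(A)\|X\|^2$. So we may assume that $E_k(A)=1$, and then the statistics have envelopes of $L^2$ norm at most $N^{C'}$. The relation $\psi_i<s$ asserts the existence of a division or a subset together with some projections, or of a vector violating \eqref{blockevent}. Thus Lemma~\ref{VC} applies with $d\le N^{C'}$ and $q\ge p/g$. The expected suprema of the deviations are at most $N^{C''}l^{-1/2}$, where $C',C''$ depend on none of our choices. Take $\alpha$ small and use Markov's inequality.
\end{proof}

\subsection{Partitions that generate good bundles}

For each full partition $\bS$, fix an adapted projection $Z_\bS$ nearest to $Z$ in the Frobenius norm. Call $\bS$ \emph{faithful} if $\|Z_\bS-Z\|_F^2\le\delta^2m$. These notions do not involve $\Gamma$. Adapted projections have rank $pb$, and every projection $R$ of that rank satisfies
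\begin{equation}\label{distance}
\|R-Z\|_F^2=2\tr(R(I-Z)).
\end{equation}

\begin{lemma}\label{rigid}
With probability at least $9/10$, every full partition that generates a bundle $B$ with $e(F,B)\le e_0(F)+\eta\|F\|_F^2$ is faithful.
\end{lemma}

\begin{proof}
In this proof we divide $\Gamma$ by $\sqrt N$. Let $d_x$ be the columns of $D$, and let $s=\lceil5k/\eta\rceil$. We have $N\ge Cs\eta^{-2}\log m$. By (G2) and a union bound, with probability at least $9/10$ the map $\Gamma$ preserves squared norms up to factors $1\pm\eta$ on the span of any $s+1$ of the $d_x$. Then
\[
\|F\|_F^2\le5m,\qquad e_0(F)\le\|FZ\|_F^2\le(1+\eta)(1-\gamma)pb.
\]

Let $\bS$ and $B=\{V_i\}$ be as in the statement. The projections of any $s$ data points onto $V_i$ have total squared norm at most $5k$. Hence fewer than $s$ points have a projection of squared norm above $\eta$. Replacing $V_i$ by $\{0\}$ for all $i$ with $|S_i|>s$ therefore raises the error by at most $5km/s+\eta m\le2\eta m$.

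If $|S_i|\le s$, the columns of $F_{S_i}$ are independent, so $V_i=\Gamma DL_i$ for a $k$-dimensional subspace $L_i\subseteq\R^{S_i}$. Moreover $(1-\eta)d^2(d_x,DL_i)\le d^2(f_x,V_i)$ for every $x$. For the other $i$, take any $k$-dimensional $L_i\subseteq\R^{S_i}$. Let $R$ be the projection onto $(\sum_iDL_i)^\perp$, which has rank $pb$. Then
\begin{align*}
(1-\gamma)pb+\gamma\tr(R(I-Z))&\le\tr(RD^2)\le\sum_x\min_id^2(d_x,DL_i)\\
&\le(1-\gamma)pb+C\eta m.
\end{align*}
The projection $R'$ onto $(\sum_iL_i)^\perp$ is adapted to $\bS$. Its range is the image under $D$ of the range of $R$. As $D^2\succeq I/2$, this gives $R'\preceq2DRD$. Consequently
\[
\tr(R'(I-Z))\le8\tr(R(I-Z))\le C\eta m/\gamma=C\delta^3m,
\]
and \eqref{distance} finishes the proof.
\end{proof}

Given $\bS$, choose as the \emph{core} $I_j$ of the $j$th block a largest intersection of that block with a part. Write $|I_j|=n-t_j$. For an adapted projection $R$ put
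\[
u(R)=\tr(RP)/m.
\]

\begin{lemma}\label{cores}
If $\bS$ is faithful and $R$ is adapted to $\bS$, then
\[
\sum_jt_j\le C\delta^2m,\qquad\|R-Z\|_F^2\le C(u(R)+\delta)m.
\]
\end{lemma}

\begin{proof}
In block $j$, the partition separates at least $nt_j/64$ pairs from opposite sides. Indeed, if one part holds more than half of each side, every index outside it is separated from at least $n/8$ opposite indices inside it. Otherwise either some side has no part holding more than half of it, or the two sides have different such parts, and at least $n^2/64$ opposite pairs are separated. The matrix $Z_\bS$ vanishes at separated pairs, so \eqref{entries} gives the first bound.

By \eqref{distance}, it remains to show that $\sum_{x\text{ free}}R_{xx}\le C\delta m$. Let $\varepsilon_i=\sum_{x\in S_i}|(Z_\bS-Z)_{xx}|$, so that $\sum_i\varepsilon_i\le\delta m$. If $S_i$ contains a core $I_j$, then
\[
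k=\sum_{x\in S_i}(I-Z_\bS)_{xx}\ge k-t_j+\#\{\text{free }x\in S_i\}-\varepsilon_i,
\]
so $S_i$ has at most $t_j+\varepsilon_i$ free indices. If $S_i$ contains no core, then $\tr R_i=\sum_{x\in S_i}(Z_\bS)_{xx}$ is at most $\varepsilon_i$ plus the number of block indices in $S_i$, and all of these lie outside the cores. In total, $\sum_{x\text{ free}}R_{xx}\le2\sum_jt_j+\delta m$.
\end{proof}

\begin{lemma}\label{costs}
With probability at least $4/5$, the following hold for every faithful $\bS$ and every adapted $R$, with $u=u(R)$.
\begin{itemize}
\item[(a)] For every projection $\Pi$ of rank $k'$, we have $\|\Pi FR\|_F^2\ge km(c-Cu)$.
\item[(b)] For every $M\succeq0$,
\begin{align*}
\|M^{1/2}FR\|_F^2\ge{}&\big((1-\gamma)pb+3um\big)\tr M\\
&-Cm\big(\sqrt{(u+\delta)K}\,\|M\|_F+K\|M\|\big).
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
(a) The range of $R$ meets $\R^{I_j}$ in a subspace of dimension at least $|I_j|-k=b-t_j$, and these subspaces are mutually orthogonal. On the event of Lemma~\ref{uniform}, at least $p/2$ blocks satisfy \eqref{blockevent}. Summing over orthonormal bases of their subspaces gives
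\[
\|\Pi FR\|_F^2+C_1kum\ge c_1k\Big(pb/2-\sum_jt_j\Big)\ge ckm.
\]

(b) For symmetric $M$ let $\Delta(Y,M)=\langle DYD,\Gamma^TM\Gamma-(\tr M)I\rangle$. Then
\[
\|M^{1/2}FR\|_F^2=\tr(RD^2)\tr M+\Delta(R,M)
\]
for $M\succeq0$, and $\tr(RD^2)\ge(1-\gamma)pb+3um$. For fixed $Y$ and $M$, (G3) gives
\begin{equation}\label{HW}
|\Delta(Y,M)|\le C\big(\sqrt v\,\|Y\|_F\|M\|_F+v\|Y\|\|M\|\big)
\end{equation}
with probability at least $1-2e^{-v}$. We write $R=Z+(Z_\bS-Z)+(R-Z_\bS)$.

For $Y=Z$, take $v=CN^2\le\delta m$ and a net for the norm in $M$ on the right of \eqref{HW}. With probability at least $19/20$ we get $|\Delta(Z,M)|\le Cm(\sqrt\delta\|M\|_F+\|M\|)$ for all $M$.

The other two terms have operator norm at most $1$. By Lemma~\ref{cores}, their squared Frobenius norms are at most some integer $s$ with $1\le s\le m$ and $s\le C(u+\delta)m$. It suffices to bound their contributions by a constant times the norm
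\[
\|M\|_{(s)}=\sqrt{smK}\,\|M\|_F+mK\|M\|.
\]
Fix $\bS$ and $s$. The matrix $Z_\bS-Z$ is then fixed. The matrix $R-Z_\bS$ is block diagonal along $\bS$, with diagonal blocks of rank at most $2k$. So it equals $UV$, where $U$ and $V$ are block diagonal with blocks of sizes $|S_i|\times2k$ and $2k\times|S_i|$, and
\[
\|U\|\le1,\qquad\max\{\|V\|,\|V\|_F/\sqrt s\}\le1.
\]
The form $\Delta(UV,M)$ is trilinear on normed spaces of dimensions at most $2km$, $2km$ and $N^2$. Apply \eqref{HW} to the points of nets in these spaces, and to $Z_\bS-Z$, for all $\bS$ and $s$. This makes at most $2m\,l^m5^{4km+N^2}\le e^{CmK}$ applications. Taking for $v$ a large multiple of $mK$ gives the required bound with probability at least $19/20$.
\end{proof}

\subsection{Competing partitions}

We now show how to group the free points cheaply. The two cases of the next proof account for the terms $k$ and $\log l$ in Theorem~\ref{lower}.

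\begin{lemma}\label{group}
There are constants $0<c_0<1\le C_0$, depending only on $\alpha$, with the following property. Let $W\succeq0$ satisfy $\|W\|_F^2\ge C_0K\|W\|^2$, and let $\Pi$ be a projection of rank at most $k/4$ with $\Pi W=0$. Then the matrix $G$ of a pool can be divided into groups $G_1,\dots,G_g$ of $n'$ columns, and projections $R_i$ of $\R^{n'}$ of rank $b$ can be chosen, so that almost surely $\Pi G_iR_i=0$, and
\[
\frac1g\sum_i\E\|W^{1/2}G_iR_i\|_F^2\le b\big(\tr W-c_0\sqrt K\,\|W\|_F\big).
\]
The division and the projections depend only on $\Pi G$ and $G^TWG$.
\end{lemma}

\begin{proof}
The component of $G$ in the range of $W$ is independent of $\Pi G$.

\emph{Case $K=k$.} Here $k$ is large. Use a fixed division, and condition on $\Pi G$. Let $h=\lceil k/4\rceil\ge b$, and choose $2h$ orthonormal vectors in $\ker(\Pi G_i)$. Their images under $G_i$ form two matrices $G',G''$ with $h$ columns each, which are independent and standard on the range of $W$. Put $Y=G'^TWG''$. Choose an orthogonal $O$ such that $\tr(YO)$ is the sum $\|Y\|_*$ of the singular values of $Y$. The columns of $(G'-G''O)/\sqrt2$ are images of $h$ orthonormal vectors of the kernel, and
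\[
\tfrac12\E\|W^{1/2}(G'-G''O)\|_F^2=h\tr W-\E\|Y\|_*.
\]
Gaussian moment computations give $\E\tr(Y^TY)=h^2\|W\|_F^2$ and
\[
\E\tr\big((Y^TY)^2\big)\le C\big(h^3\|W\|_F^4+h^4\tr W^4\big)\le Ch^3\|W\|_F^4.
\]
By H\"older's inequality, $\E\|Y\|_*\ge ch^{3/2}\|W\|_F$, with a numerical constant $c$. Let $R_i$ project onto the $b$ cheapest of the $h$ vectors.

\emph{Case $K>k$.} Split $G$ into matrices $X_1,\dots,X_g$ with $k-t$ columns each, and $q=gb$ spare columns $y_1,\dots,y_q$. Let $V_i$ consist of $b$ orthonormal vectors of $\ker(\Pi X_i)$. List the columns of all the $X_iV_i$ as $w_1,\dots,w_q$. On the range of $W$, the vectors $w_j,y_j$ are independent and standard, and they are independent of $\Pi G$. Match them by a permutation attaining
\[
\Theta=\max_\pi\sum_jy_{\pi(j)}^TWw_j.
\]
Let $Y_i$ consist of the spare columns matched to $X_iV_i$, in the same order, and put $G_i=(X_i\ Y_i)$. With $^+$ denoting the pseudoinverse, define
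\[
L_i=-(\Pi X_i)^+\Pi Y_i,\qquad T_i=(I+L_i^TL_i)^{-1/2},\qquad
U_i=\frac1{\sqrt2}\begin{pmatrix}L_iT_i-V_i\\T_i\end{pmatrix}.
\]
Since $V_i^TL_i=0$, the columns of $U_i$ are orthonormal. Almost surely $\Pi G_iU_i=0$. We take $R_i=U_iU_i^T$.

The matrix $T_i$ is independent of the vectors $Ww_j,Wy_j$, and its law is invariant under orthogonal conjugation. So $\E T_i=s_1I$ and $\E T_i^2=s_2I$ for scalars $s_1,s_2$. If $h=\rank\Pi\ge1$, the formula for the mean of an inverse Wishart matrix gives
\[
\E\|L_i\|_F^2/b=h/(k-t-h-1)\le1.
\]
If $h=0$, then $L_i=0$. In both cases Jensen's inequality gives $s_1\ge2^{-1/2}$.

Given $\Pi G$ and the vectors $Ww_j,Wy_j$, the matrix $W^{1/2}X_iL_iT_i$ is centered, with mean squared norm $\tr W\cdot\tr(I-T_i^2)$. Every spare column is used exactly once. Expanding the square therefore gives
\begin{align*}
\sum_i\E\|W^{1/2}G_iU_i\|_F^2&=\tfrac q2\big((1-s_2)+s_2+1\big)\tr W-s_1\E\Theta\\
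&=q\tr W-s_1\E\Theta.
\end{align*}

We have $l^\alpha\le q\le l$. If $C_0$ is large, (G3) shows that with probability at least $1/2$ we have $|W(w_j-w_{j'})|\ge\|W\|_F$ for all $j\ne j'$. Given such $w_j$, the process defining $\Theta$ has increments at least those of $2^{-1/2}\|W\|_F\sum_j\zeta_{j,\pi(j)}$, where $\zeta$ is a standard matrix. Choosing $\pi$ greedily, one row at a time, makes the last sum at least $cq\sqrt{\log q}$ in expectation. For other $w_j$, the conditional mean of $\Theta$ is nonnegative. By (G4), $\E\Theta\ge cq\sqrt{\alpha K}\,\|W\|_F$, again with a numerical constant $c$.
\end{proof}

Put $\sigma=c_0/\sqrt H$. The next lemma compares groups with blocks under a matrix of rank at most $J$, whatever its singular values are.

\begin{lemma}\label{compare}
Let $M\succeq0$ have its range in a subspace of dimension $J$, and let $\kappa=E_k(M^{1/2})$. Divide a pool as in Lemma~\ref{group}, with $W$ the projection onto that subspace and $\Pi=0$. There is a number $\phi$, with $ck\kappa\le\phi\le Ck\kappa$, such that
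\[
\frac1g\sum_i\E\,E_k(M^{1/2}G_i)\le(1-\sigma/2)\phi,\qquad\E\psi_2(M^{1/2})\ge(1-\sigma/4)\phi.
\]
\end{lemma}

\begin{proof}
We project all vectors onto the subspace and identify it with $\R^J$, so that $M$ is diagonal with nonincreasing entries. Let $O$ be a uniformly random $J\times n'$ matrix with orthonormal columns. For $\lambda\in[0,\infty)^{n'}$ put
\[
\Phi(\lambda)=\E\,E_k\big(M^{1/2}O\diag(\lambda)^{1/2}\big).
\]
This function is symmetric, concave, nondecreasing and homogeneous. If the law of a random $J\times n'$ matrix $X$ is invariant under orthogonal maps of $\R^J$, then
\begin{equation}\label{invariant}
\E\,E_k(M^{1/2}X)=\E\,\Phi(\text{eigenvalues of }X^TX).
\end{equation}
Write $\Phi(x;y)$ when $k-t$ of the arguments equal $x$ and $b$ equal $y$. We take
\[
\phi=\Phi\big(3J;(1-\sigma/2)J\big).
\]
Below, $G$ denotes a standard $J\times n'$ matrix.

\emph{The size of $\phi$.} Discarding the first $k$ coordinates shows that $\phi\le3n'\kappa$. By \eqref{invariant} and Jensen's inequality, $\E\,E_k(M^{1/2}G)\le\Phi(J;J)\le2\phi$. The matrix $M$ is a nonnegative combination of the projections onto the first $h$ coordinates, $h\le J$. By superadditivity, the bound $\phi\ge ck\kappa$ follows once we show that $\E\,E_k(G')\ge ck(h-k)$ for a standard $h\times n'$ matrix $G'$ with $h>k$.

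Let $h_0=k+\lceil b/2\rceil$. If $h\le h_0$, then $E_k(G')\ge(h-k)s_{\min}(G')^2$ and $\E s_{\min}(G')^2\ge ck$. The last bound follows from (G2) if $b\ge2$, and from the boundedness of $k$ if $b=1$. If $h>h_0$, apply superadditivity to $\lfloor h/h_0\rfloor$ disjoint sets of $h_0$ rows.

\emph{The groups.} The division depends only on inner products, so \eqref{invariant} applies to each $G_i$. Average the ordered eigenvalues of $G_i^TG_i$ over $i$ and over the randomness. By Lemma~\ref{group}, the $b$ smallest have mean at most $(1-\sigma)J$. The others have mean at most $n'J/(k-t)\le2J$. Jensen's inequality bounds the average cost by $\Phi(2J;(1-\sigma)J)\le(1-\sigma/2)\phi$.

\emph{One subset of a block.} A principal submatrix of $D^2$ of order $n'$ inside a block has at least $k-t$ eigenvalues equal to $4$, and none below $1-\gamma$. Let
\[
f(G)=E_k(M^{1/2}GD_0)^{1/2},\qquad D_0=\diag(2I_{k-t},I_b).
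\]
For each subset $I$ of size $n'$ of the block there is thus a standard matrix $G^I$ with $E_k(M^{1/2}F_I)\ge(1-\gamma)f(G^I)^2$.

Since $\beta$ is small and $K$ is large, $\sqrt b\le c_0\sqrt K/24$. By (G2), except with probability $4e^{-cK}\le\sigma/8$, the matrix $G^TG/J-I$ has norm at most $C\sigma$, and its last $b\times b$ diagonal block has norm at most $\sigma/4$. Using $2C\sigma xy\le x^2/8+8C^2\sigma^2y^2$ and the smallness of $\sigma$, we obtain
\[
D_0G^TGD_0\succeq J\diag\big(3I_{k-t},(1-\sigma/2)I_b\big)
\]
on that event. By \eqref{invariant}, $\E f^2\ge(1-\sigma/8)\phi$.

\emph{All subsets of a block.} We claim that
\begin{equation}\label{subsets}
\E\min_If(G^I)^2\ge\E f^2-C\delta^{1/4}k\kappa.
\end{equation}
This is trivial if $t=0$, so assume that $k\ge1/\delta$. Write $M=M'+M''$, where $M'$ carries the first $k$ entries. By (G1) and (G2), except with probability $Ce^{-ck}$, the first $k$ rows of $G$ have smallest singular value at least $c\sqrt k$, and $\|M''^{1/2}G\|_F\le2\sqrt{k\kappa}$. In that case $f(G)\le4\sqrt{k\kappa}$. A projection $Q$ of corank $k$ with $f(G)=\|QM^{1/2}GD_0\|_F$ then satisfies
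\[
c\sqrt k\,\|QM'^{1/2}\|_F\le\|QM'^{1/2}G\|_F\le6\sqrt{k\kappa},
\]
and so $\|QM^{1/2}\|_F\le C_2\sqrt\kappa$ for a constant $C_2\ge1$.

Let $\tilde f(G)$ be the minimum of $\|QM^{1/2}GD_0\|_F$ over the projections of corank $k$ that satisfy this last bound. Then $\tilde f\ge f$, with equality except with probability $Ce^{-ck}$. Also $\tilde f$ is $2C_2\sqrt\kappa$-Lipschitz, so by (G1)
\[
\E f^2-C\kappa\le(\E\tilde f)^2\le Ck\kappa.
\]
There are $\binom nt\le e^{\sqrt\delta k}$ subsets $I$. By (G1) again, with probability at least $1-C\delta$ all of them satisfy $f(G^I)=\tilde f(G^I)\ge\E\tilde f-C\delta^{1/4}\sqrt{k\kappa}$. This proves \eqref{subsets}.

Finally, $\min_IE_k(M^{1/2}F_I)$ has second moment at most $C(k\kappa)^2$, as one sees by discarding the first $k$ coordinates. The truncation in $\psi_2$ thus lowers its mean by at most $C\sqrt\delta\,k\kappa$. Altogether
\[
\E\psi_2\ge(1-\sigma/8)\phi-C\delta^{1/4}k\kappa\ge(1-\sigma/4)\phi.\qedhere
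\]
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

Fix $\Gamma$ for which the conclusions of Lemmas~\ref{uniform}, \ref{rigid} and \ref{costs} hold. Let $A$ be any matrix of rank $r\le\delta^8K/\eta^2$. By Lemma~\ref{rigid}, it suffices to find a full optimal partition for $AF$ that is not faithful. We may replace $A$ by $M^{1/2}$, where $M=A^TA$. Expectations below are taken over a fresh copy of the data, with $A$ held fixed.

If $r\le k$, every partition is optimal. Put the two halves of each block in different parts, and use the free indices to make the partition full. By Lemma~\ref{cores}, it is not faithful.

Now let $r>k$. We show that $\cost(AF,\bS)>e_0(AF)$ for every faithful $\bS$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M$. Write $M=M_1+M_2$, where $M_1$ carries the first $J$ of them, and put
\[
\kappa=\sum_{k<i\le J}\lambda_i>0,\qquad\tau=\tr M_2,\qquad a=\sqrt K\,\|M_2\|_F.
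\]
Then $E_k(A)=\kappa+\tau$. The ordering of the eigenvalues and the inequality $\tau\le\sqrt r\,\|M_2\|_F$ give
\begin{equation}\label{relations}
K\|M_2\|\le2\kappa/H,\qquad a^2\le2\kappa\tau/H,\qquad\gamma\tau\le\delta a.
\end{equation}

By \eqref{adapted}, there is an adapted $R$ with
\[
\cost(AF,\bS)=\|M_1^{1/2}FR\|_F^2+\|M_2^{1/2}FR\|_F^2.
\]
Put $u=u(R)$. By \eqref{relations} we have $Ca\sqrt u\le u\tau+C^2\kappa/H$. So Lemma~\ref{costs}(b) yields
\begin{equation}\label{tail}
\|M_2^{1/2}FR\|_F^2\ge pb\tau+2um\tau-Cm\big(\sqrt\delta\,a+\kappa/H\big).
\end{equation}

To bound $e_0(AF)$, divide every pool optimally and take the $p'$ cheapest groups as parts. At most $(l-p')k$ points remain, and they fit into the other parts at no cost. Hence $e_0(AF)\le p'\bar\psi_1(A)$. In any fixed group we can choose $n'-k=b-t$ orthonormal coefficient vectors that annihilate the components along the first $k$ eigenvectors of $M$. Therefore
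\begin{equation}\label{plain}
\E\psi_1(A)\le(b-t)(\kappa+\tau).
\end{equation}
Since $\tau\le\sqrt N\,a$ and $l^{-1/4}\sqrt N$ is as small as we wish, Lemma~\ref{uniform} gives
\begin{equation}\label{rival}
e_0(AF)\le\frac{pb}{b-t}\,\E\psi_1(A)+\delta m(\kappa+a).
\end{equation}

\emph{Case 1: $\kappa\ge\theta a$.} Apply Lemma~\ref{compare} to $M_1$ and the span of the first $J$ eigenvectors. In each group use a projection of rank $b-t$ that is optimal for $M_1$. It is independent of the remaining components, so $\E\psi_1(A)\le(1-\sigma/2)\phi+(b-t)\tau$. By \eqref{rival},
\[
e_0(AF)\le pb\tau+p(1-\sigma/2)\phi+C\delta m\kappa.
\]
By Lemma~\ref{cores}, at most $C\delta p$ blocks have $t_j>t$. On these, $\psi_2(M_1^{1/2})\le\delta^{-1/2}k\kappa$. On each of the others, $\psi_2(M_1^{1/2})\le E_k(M_1^{1/2}F_{I_j})$. Superadditivity and Lemmas~\ref{uniform} and \ref{compare} now give
\[
\|M_1^{1/2}FR\|_F^2\ge\sum_jE_k(M_1^{1/2}F_{I_j})\ge p(1-\sigma/4)\phi-C\sqrt\delta\,m\kappa.
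\]
Adding \eqref{tail}, we obtain
\[
\cost(AF,\bS)-e_0(AF)\ge m\kappa\big(c/\sqrt H-C/H-C\sqrt\delta/\theta\big)>0.
\]
Here the term $\delta ma\le\delta m\kappa/\theta$ of \eqref{rival} is also covered by the last error term; the constant in the preceding bound on $e_0(AF)$ is allowed this factor $1/\theta$.

\emph{Case 2: $\kappa<\theta a$ and $k\lambda_{k'}\le c_0a/4$.} By \eqref{relations}, $\sqrt K\,\|M_2\|\le2\|M_2\|_F/H$. So Lemma~\ref{group} applies with $W=M_2$ and with $\Pi$ the projection onto the first $k'-1$ eigenvectors. The components with indices $k',\dots,J$ are independent of the resulting choices, and their eigenvalues add up to at most $k\lambda_{k'}+\kappa\le c_0a/2$. Keeping the $b-t$ cheapest vectors of an orthonormal basis of the range of each $R_i$, we get
\[
\E\psi_1(A)\le(b-t)(\tau-c_0a/2).
\]
By \eqref{tail} and \eqref{rival},
\[
\cost(AF,\bS)-e_0(AF)\ge ma\big(c-C/H-C\sqrt\delta\big)>0.
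\]

\emph{Case 3: $\kappa<\theta a$ and $k\lambda_{k'}>c_0a/4$.} Now $M_1\succeq\frac{c_0a}{4k}\Pi$ for a projection $\Pi$ of rank $k'$. By Lemma~\ref{costs}(a),
\[
\|M_1^{1/2}FR\|_F^2\ge ma(c-Cu).
\]
By \eqref{relations} we have $a\le2\tau/H$, so the term $2um\tau$ in \eqref{tail} is at least $Cuma$. Using \eqref{plain} and \eqref{rival}, we conclude that
\[
\cost(AF,\bS)-e_0(AF)\ge ma\big(c-\theta-C/H-C\sqrt\delta\big)>0.
\]

Thus no faithful partition is optimal for $AF$. Since a full optimal partition exists and $K\ge(k+\log l)/2$, the theorem follows.\qed

\subsection{Proof of Theorem \ref{upper}}

Normalize $F$, and write $f_x=\sqrt{\mu_x}\,v_x$ with $|v_x|=1$. Let $K=k+\log l$. Let $\mathcal W$ be the set of weights $\omega$ with $0\le\omega_x\le l\mu_x$ and $\sum_x\omega_x\le1$. If $G$ is standard with $h$ columns and the vectors $w_x$ are fixed, then
\begin{equation}\label{weights}
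\E\sup_{\omega\in\mathcal W}\sum_x\omega_x|G^Tw_x|^2\le C(h+\log l)\sup_{\omega\in\mathcal W}\sum_x\omega_x|w_x|^2.
\end{equation}
To see this, write $|G^Tw_x|^2=|w_x|^2\chi_x$ and split $\chi_x$ at the level $C(h+\log l)$. The excess has mean at most $1/l$. For the excess use $\omega_x\le l\mu_x$ and $\mu\in\mathcal W$.

Let $\mathcal Y$ consist of the matrices $Y=\sum_x\sqrt{\omega_x}\,v_xu_x^T$, where $\omega\in\mathcal W$ and the $u_x^T$ are the rows of an $m\times k$ matrix $U$ with $\|U\|\le1$. Put
\[
\Xi=\sup_{Y\in\mathcal Y}\big|\|AY\|_F^2-\|Y\|_F^2\big|.
\]
For any $X$ we have $E_k(X)=\|X\|_F^2-\max_{\|U\|\le1}\|XU\|_F^2$, where $U$ has $k$ columns. For any set $S$, the restriction of $\mu$ to $S$, divided by $\mu(S)+1/l$, lies in $\mathcal W$. Hence, for every partition,
\begin{equation}\label{allcosts}
|\cost(AF,\bS)-\cost(F,\bS)|\le\big|\|AF\|_F^2-1\big|+2\Xi.
\end{equation}
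The first term has mean at most $\sqrt{2/r}$.

Let $A'$ be an independent copy of $A$. Jensen's inequality and the substitution $(A\pm A')/\sqrt2$ give $\E\Xi\le2\E\sup_Y|\langle A',AYY^T\rangle|$. Fix $A$, and put
\[
\hat A=\begin{pmatrix}A\\I\end{pmatrix},\qquad T=\sup_{\omega\in\mathcal W}\sum_x\omega_x|\hat Av_x|^2.
\]
By \eqref{weights}, $\E T\le C$. Multiplying $Y$ on the right by an orthogonal matrix, we may assume that $Y^T\hat A^T\hat AY$ is diagonal. Its trace is at most $T$. Round its entries up to multiples of $T/k$ to obtain a diagonal matrix $\Lambda^2$ of trace at most $2T$. There are at most $8^k$ possible $\Lambda$. For $Y,Y'$ with the same $\Lambda$,
\begin{align*}
\|AYY^T-AY'Y'^T\|_F&\le\|A(Y-Y')\Lambda\|_F+\|(Y-Y')\Lambda\|_F\\
&\le\sqrt2\,\|\hat A(Y-Y')\Lambda\|_F.
\end{align*}
If $G$ is standard with $k$ columns, the Cauchy--Schwarz inequality gives
\[
\langle G,\hat AY\Lambda\rangle\le\Big(\sum_x\omega_x|G^T\hat Av_x|^2\Big)^{1/2}\|U\Lambda\|_F,\qquad\|U\Lambda\|_F^2\le2T.
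\]
By (G4) and \eqref{weights}, each of the processes $\pm\sqrt r\langle A',AYY^T\rangle$ has expected supremum at most $CT\sqrt K$ over the matrices with a given $\Lambda$. Their standard deviations are at most $T$, so by (G1) the maximum over $\Lambda$ and the sign adds at most $CT\sqrt k$. Thus $\E\Xi\le C\sqrt{K/r}$.

By Markov's inequality, the right side of \eqref{allcosts} is at most $\eta/2$ with probability at least $9/10$. In that case every optimal partition $\bS$ for $AF$ has $\cost(F,\bS)\le e_0(F)+\eta$, and the bundles it generates have no larger error.\qed

\section{Conclusions and related work}

We have determined how far the scheme of \cite{AACM} can be improved by a better choice of matrix in two ranges. For $l\ge2$ and $\eta$ small enough in terms of $l$ and $k$, exactly $lk$ rows are needed. For $\eta\le c$ and $l\ge(k/\eta)^C$, the bound $O(l(d-k)\eta^{-2}\log m)$ can be lowered to $O((k+\log l)\eta^{-2})$ and no further.

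We have not determined $r(l,k,\eta)$ between these ranges. In particular, we do not know whether Theorem~\ref{lower} needs $l$ to grow with $k$. The exponent $C$ and the threshold for $\eta$ in Theorem~\ref{exact} are not explicit. Theorem~\ref{upper} is proved for Gaussian matrices only, while \cite{AACM} covers a wider class of random matrices.

Generic projections to dimension $k+1$ were used for noiseless data in \cite{VMS}. For noisy data, most later work seeks a relative error $1+\varepsilon$, which is a stronger requirement than ours. By \eqref{adapted}, the sketches of Cohen, Elder, Musco, Musco and Persu \cite{CEM} apply. They use $O(lk/\varepsilon^2)$ random rows or $\lceil lk/\varepsilon\rceil$ principal components. Kerber and Raghvendra \cite{KR} use a number of rows polynomial in $k/\varepsilon$ and proportional to $\log m$. Makarychev, Makarychev and Razenshteyn \cite{MMR} obtain a logarithmic dependence on the number of clusters when the centers are points. Charikar and Waingarten \cite{CW} treat a single subspace and unions of lines, and \cite{HTB} studies particular clustering algorithms on random data.

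Among lower bounds, \cite{CEM} contains one for the specific map given by principal components. The closest to ours is that of Larsen and Nelson \cite{LN}, who show that no linear map preserves distances in essentially fewer dimensions than a random one; see \cite{Ja} for the sharp bound in that problem. From \cite{LN} we take the idea of using many more Gaussian points than the matrix has entries. The use of $\tr M\le\sqrt{\rank M}\,\|M\|_F$ appears there and in \cite{Al}. The decoupling step in the proof of Theorem~\ref{upper} is standard; see \cite{KMR}. We know of no earlier bound of the order in Theorem~\ref{lower} that allows every linear map and asks only that the optimal partition of the images yield a good model.

\end{document}
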